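# Rings that refuse to be broken: how many triangles force communities in a regular graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian stochastic block model splits the ring with first- and second-neighbour links, a 4-regular graph with as many triangles as nodes. Here I determine, up to logarithmic factors, how many triangles force a split whatever the rest of the wiring. The detection rule is the same: a Bernoulli block model with fixed symmetric Beta priors, in which each partition is compared with the unpartitioned network. For fixed degree $d\ge4$ and large size $n$ the answer is $n^{\gamma_d}$, with an explicit exponent that does not depend on the prior; $\gamma_4=1-\ln3/\ln8\simeq0.472$. Every $d$-regular graph with at least $n^{\gamma_d}(\ln n)^{14}$ triangles has a bipartition that is preferred with near-certainty. Conversely, there are $d$-regular rings with chords, containing at least $n^{\gamma_d}(\ln n)^{-16}$ triangles, on which every partition into any number of blocks is rejected. The worst-case Ramsey community number of $d$-regular graphs with clustering coefficient at least $\varepsilon$ is therefore $\varepsilon^{-1/(1-\gamma_d)+o(1)}$ as $\varepsilon\to0$.

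## I. Introduction

Community detection looks for groups of nodes that account for the links of a network [1]. The stochastic block model (SBM) [2] treats this as an inference problem, and Bayesian or description-length criteria decide whether any partition is warranted [3]. These criteria are designed to report a single block on a random graph. Real networks differ from random graphs at the smallest scales, however, most visibly by having many triangles.

Simulations show that triangles alone can produce communities [4,5], even under SBM model selection [6,7]. Wharrie, Azizi and Altmann [6] observed an abrupt change from one block to many as the clustering coefficient increases. Vazquez [8] introduced the Ramsey community number $r_\kappa$, the size beyond which a network model almost certainly has communities, and conjectured that local wiring makes it finite. In Ref. [9] he solved the circulant ring $C_n(1,\dots,c)$: the cut into two equal arcs is never preferred for $c=1$, and wins beyond about 35 nodes for $c=2$. He has since treated hierarchical lattices in the same way [10]. Papamichalis and Ruane [11] located the thresholds of this kind of evidence on graphs with planted communities.

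These calculations concern particular families of graphs. They leave open how much of the local structure of the ring is needed, and whether its geometry matters. A statement in the spirit of Ramsey theory should hold for every graph with enough local structure. To show that it is optimal one must exclude every partition of some graph, which requires the full multi-community scan set aside in Ref. [9]. This paper does both for regular graphs of degree $d\ge4$, with local structure measured by the number of triangles.

The threshold is a fractional power of $n$. The $c=2$ ring has $n$ triangles, but $n^{0.472}$ triangles, arranged in any way, break every sufficiently large 4-regular graph. With $n^{0.471}$ triangles, a large 4-regular ring with suitable chords resists all partitions. To my knowledge neither this exponent nor such an example was known. Section II defines the rule, Sec. III estimates the evidence ratio, Sec. IV proves both sides of the transition, Sec. V derives the Ramsey community number, and Sec. VI concludes.

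## II. Model and detection rule

### A. Regular graphs and partitions

Graphs are simple and $d$-regular, with $n$ nodes and $m=dn/2$ edges. The degree $d\ge4$ and the prior parameter $\alpha>0$ are fixed, $dn$ is even, and $n$ is sufficiently large. I write $\ell=\ln n$. The letter $C$ denotes positive constants depending only on $d$ and $\alpha$, which may change from line to line, and $\asymp$ denotes equality up to such constants. The *excess* $x(A)$ of a node set or subgraph $A$ is its number of edges minus its number of nodes.

A partition has $k\ge2$ nonempty blocks, of sizes $n_0,\dots,n_{k-1}$. Block 0 is a largest one. Its complement $S$, of size $s=n-n_0$, is the *minority*. Blocks $i\le j$ are joined by $E_{ij}$ edges out of $N_{ij}$ possible, where $N_{ii}=\binom{n_i}{2}$ and $N_{ij}=n_in_j$ for $i<j$.

### B. Stochastic block model evidence

Give the connection probabilities independent $\mathrm{Beta}(\alpha,\alpha)$ priors, and the label frequencies a symmetric Dirichlet prior with parameter $\alpha$. The evidence of the partition, divided by that of placing all nodes in one block, is

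$$
R=\frac{\prod_i\Gamma(n_i+\alpha)}{\Gamma(\alpha)^{k-1}\Gamma(n+\alpha)}\,
\frac{\prod_{i\le j}f(E_{ij},N_{ij})}{f\big(m,\binom n2\big)},
\qquad
f(E,N)=\frac{\mathrm B(E+\alpha,N-E+\alpha)}{\mathrm B(\alpha,\alpha)}. \tag{1}
$$

For $k=2$ this is exactly the ratio of Ref. [9]. As there, the partition receives the weight $P(\mathrm{split})=R/(1+R)$.

## III. The evidence ratio at large size

Let $e_{ij}=e_{ji}=E_{ij}$ for $i<j$ and $e_{ii}=2E_{ii}$. Put $\pi_i=n_i/n$, $\mu_{ij}=e_{ij}/(dn)$ and $P_{ij}=\mu_{ij}/\pi_i$. By regularity $P$ is a stochastic matrix. The leading part of $\ln R$ is the quantity familiar from Ref. [3],

$$
\Phi=\frac12\sum_{i,j}e_{ij}\ln\frac{\mu_{ij}}{\pi_i\pi_j}+\sum_in_i\ln\pi_i
=\frac12\sum_{i,j}e_{ij}\ln\mu_{ij}-(d-1)\sum_in_i\ln\pi_i. \tag{2}
$$

**Lemma 1.**
(a) Every partition has $\ln R\le\Phi+Ck\ell$.
(b) If $k=2$, then $\ln R\ge\Phi-C\ell$.
(c) If $s\le\sqrt n$, then $\ln R\le\Phi-(k-1)(\alpha\ell/2-C)$.

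*Proof.* Let $\hat f(E,N)=\max_\theta\theta^E(1-\theta)^{N-E}$. Then $f\le\hat f$, and

$$
(E/N)^Ee^{-E}\le\hat f(E,N)\le(E/N)^Ee^{-E+E^2/N}.
$$

Pairs with $N=0$ contribute the factor 1. Regularity gives $\sum_{i\le j}E_{ij}^2/N_{ij}\le2d^2k$, and replacing $N_{ii}$ by $n_i^2/2$ changes $N_{ii}^{E_{ii}}$ by a factor at most $e^d$. Apply Stirling's formula, $\Gamma(z+\alpha)\asymp(z/e)^z(z+1)^{\alpha-1/2}$, to the first factor of Eq. (1). With $\hat f$ in place of every $f$, that equation becomes

$$
e^{\Phi+O(k)}\Big(n^{-1}\prod_in_i\Big)^{\alpha-1/2}.
$$

Stirling's formula also gives

$$
f/\hat f\asymp(E+1)^{\alpha-1/2}(N-E+1)^{\alpha-1/2}(N+1)^{1/2-2\alpha}.
$$

Parts (a) and (b) follow. In (c) we have $n_0\asymp n$, and the ratios $f/\hat f$ for the pair $(0,0)$ and for the denominator cancel up to a constant. For $i\ne0$, the ratio for the pair $(0,i)$ multiplied by $n_i^{\alpha-1/2}$ is at most $C(n_i/n)^\alpha\le Cn^{-\alpha/2}$. All other ratios are at most 1. ∎

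For $s\le\sqrt n$, Eq. (2) has a product form. Let $b_v$ be the number of edges from $v\in S$ to block 0, so that $b=\sum_vb_v=(d-2)s-2x(S)$. In the first expression for $\Phi$, the terms involving only block 0 sum to

$$
-b/2+ds/2-s+O(s^2/n)=x(S)+O(1).
$$

Also $\pi_0^{-b}\asymp1$. Letting a node in a subscript stand for its block, we get

$$
e^\Phi\asymp e^{x(S)}\prod_{v\in S}\pi_vP_{v0}^{\,b_v}\prod_{\text{edges }uv\text{ in }S}\frac{P_{uv}}{\pi_v}. \tag{3}
$$

The edge factor is symmetric in $u$ and $v$.

Take $k=2$ and $x=x(S)\ge0$. With $t=P_{11}=2(s+x)/(ds)$, Eq. (3) reads

$$
\Phi=x\ln\frac{en}{s}+s\Big[\frac{dt}2\ln t+d(1-t)\ln(1-t)\Big]+O(1).
$$

The bracket is convex in $t$. Its tangent at $t=2/d$ and Lemma 1(b) give

$$
\ln R\ge x\Big(\ln\frac ns-C\Big)-\lambda s-C\ell,
\qquad
\lambda=\ln\frac d2+(d-2)\ln\frac d{d-2}. \tag{4}
$$

## IV. The triangle-driven transition

In Eq. (4) each unit of excess earns about $\ln n$ and each node costs $\lambda$. It therefore pays to join a triangle to $S$ by a path shorter than $\ln n/\lambda$. In a tree-like graph such paths reach about $n^{\ln(d-1)/\lambda}$ nodes. This suggests the exponent

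$$
\gamma=\gamma_d=1-\frac{\ln(d-1)}{\lambda}, \tag{5}
$$

and the two theorems below confirm it.

**Theorem 1.** Fix $d\ge4$ and $\alpha>0$. For large $n$, every $d$-regular graph on $n$ nodes with at least $n^\gamma(\ln n)^{14}$ triangles has a bipartition with $\ln R\ge(\ln n)^2$.

**Theorem 2.** Fix $d\ge4$ and $\alpha>0$. For large $n$ with $dn$ even, there is a $d$-regular graph, consisting of an $n$-cycle and chords, with two properties. At least $n^\gamma(\ln n)^{-16}$ of the chords join second neighbours on the cycle, and so close triangles. Every partition, into any number of blocks, has $R\le Cn^{-\alpha/2}$.

| $d$ | $e^\lambda$ | $\gamma_d$ | $\nu_d=1/(1-\gamma_d)$ |
|---|---|---|---|
| 4 | 8 | 0.472 | 1.893 |
| 5 | 11.57 | 0.434 | 1.766 |
| 6 | 15.19 | 0.408 | 1.690 |
| 10 | 29.80 | 0.353 | 1.545 |

*Table I. The triangle exponent and the exponent of the Ramsey community number.*

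We have $2d\le e^\lambda\le e^2d/2$. Together with the values for $d=4,5$, this gives $d-1<e^\lambda<(d-1)^2$, so $0<\gamma<1/2$.

### A. Above the threshold: forced emergence

The proof of Theorem 1 counts nonbacktracking walks, as in the Moore bound of Alon, Hoory and Linial [12]. Put $L=\lfloor(\ell-4\ln\ell)/\lambda\rfloor$, and call a nonempty node set $A$ *dense* if $x(A)\ge|A|/L$. By Eq. (4), a dense minority with $\ell^3\le s\le2\ell^3$ has

$$
\ln R\ge(s/L)(\ln\ell-C)-C\ell\ge\ell^2.
$$

Suppose the graph $G$ has no such set. I show that it has few triangles.

Let $Z$ be the union of a maximal family of disjoint dense sets, each of size at most $\ell^3$. Disjoint unions of dense sets are dense, so $|Z|<\ell^3$. By maximality, $G'=G-Z$ has no dense set of size at most $\ell^3$. Let $\mathcal T$ be the set of nodes lying in triangles of $G'$. All walks below are nonbacktracking walks in $G'$.

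*Short walks.* A ball of radius $h=\lfloor(L-1)/4\rfloor$ in $G'$ contains at most one cycle. Otherwise, take two edges outside a breadth-first tree and join their ends to the centre along the tree. This gives a subgraph of excess 1 on at most $4h+1\le L$ nodes, whose node set is dense. Hence two given nodes are joined by at most two walks of any given length up to $h$, one for each direction around the cycle.

*Walks ending at a given node.* Fix a node $w$ and put $\rho=L-3$. Starting from $w$, add one at a time the walks of length at most $\rho$ from $w$ to $\mathcal T$, each with a triangle at its end. Each addition brings at most $L-1$ nodes. The union stays connected, and no node other than $w$ has degree 1 in it. So every addition that brings a new edge raises the excess.

After $L+1$ such additions there would be at most $L^2$ nodes and excess at least $L$, giving a dense set. The whole union therefore has at most $L^2$ nodes. Cut each walk into five pieces of prescribed lengths at most $h$, and specify their ends. It follows that at most $M=(2L^2)^5$ walks of any given length up to $\rho$ lead from $\mathcal T$ to $w$.

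*Counting all walks.* Let $W_i$ be the number of walks of length $i$ starting in $\mathcal T$. Each has at least $d-1$ continuations in $G$. For $i<\rho$, at most $d|Z|M$ continuations in total enter $Z$, so

$$
W_{i+1}\ge(d-1)W_i-d|Z|M.
$$

Consequently $nM\ge W_\rho\ge(d-1)^\rho(|\mathcal T|-d|Z|M)$, which gives $|\mathcal T|\le Cn^\gamma\ell^{14-4\gamma}$. The number of triangles of $G$ is at most $d^2(|\mathcal T|+|Z|)<n^\gamma\ell^{14}$. This proves Theorem 1. ∎

### B. Below the threshold: small minorities

The proof of Theorem 2 uses the scales

$$
s_0=n^\gamma\ell^{-12},\qquad K=\lfloor n^{\gamma/2}\ell^{-7}\rfloor,\qquad L_+=(\ell+\ln\ell)/\lambda. \tag{6}
$$

One might hope to lower the cost $\lambda$ in Eq. (4) by adding trees to the minority and dividing it into many blocks. The next lemma rules this out.

**Lemma 2.** Suppose that $x(A)\le|A|/L_+$ for every node set with $|A|\le s_0$. Then every partition with $s\le s_0$ has $\Phi\le C$.

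*Proof.* Let $H$ be the 2-core of the graph induced on $S$, obtained by repeatedly deleting nodes of degree at most 1. If $S$ has $\tau$ tree components, then $x(S)=x(H)-\tau$. Choose a root in each tree component. Direct the edges of $S$ outside $H$ away from $H$ or from the roots, and direct the boundary edges out of $S$.

In Eq. (3), a directed edge $u\to v$ inside $S$ absorbs the factor $\pi_v$. For an edge of $H$ write $P_{uv}/\pi_v=(P_{uv}P_{vu}/\pi_u\pi_v)^{1/2}$. Since $1/n\le\pi_v\le1$, the remaining powers of $\pi$ multiply to at most $n^{x(H)}$. Thus

$$
e^\Phi\le Ce^{-\tau}(en)^{x(H)}\prod_{uv\in H}\sqrt{P_{uv}P_{vu}}\;\prod_{u\to v}P_{uv}. \tag{7}
$$

*Reweighting.* For $i\ne0$ let $t_i=1-P_{i0}$ and $\beta_i=\frac{d(1-t_i)}{2(d-1)}\in[0,1]$. Set

$$
Q_{i0}=P_{i0}e^{1/2-\beta_i},\qquad Q_{ij}=P_{ij}e^{-\beta_i}\quad(j\ne0).
$$

The factors of Eq. (7) with first index $v$ have total exponent $d$ if $v$ is a root, and at most $d-1$ otherwise. By the definition of $P_{i0}$, we have $\sum_vb_v/2=(d-1)\sum_v\beta_v$. Replacing $P$ by $Q$ therefore multiplies the product by at least $e^{-\tau}$. So Eq. (7) holds with $Q$ in place of $P$ and with $e^{-\tau}$ removed. Every $Q_{ij}$ is at most 1, and

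$$
Q_{i0}^{\,d-1}=(1-t_i)^{d-1}e^{(dt_i-1)/2}\le e^{-1/2}. \tag{8}
$$

*Hanging trees.* Consider finite labelled rooted trees in which nodes with label 0 are leaves and all other nodes have $d-1$ children. Weight such a tree by the product of $Q$ over its edges, directed away from the root. Let $z_i$ be the supremum of the weights with root label $i$. Then $z_0=1$, and for $i\ne0$,

$$
z_i=y_i^{\,d-1},\qquad y_i=\max_jQ_{ij}z_j.
$$

Moreover $z_i\le e^{-1/2}$ by Eq. (8), because some node has only children with label 0. At a node $v$ of degree 2 in $H$, the outgoing edges and the trees below them contribute at most $y_v^{d-2}$. Share this factor equally between the two edges of $H$ at $v$. With $\omega_{ij}=Q_{ij}y_i^{d-2}$, I claim that

$$
\omega_{ij}\,\omega_{ji}\le e^{-2\lambda}\qquad(i,j\ne0). \tag{9}
$$

Assume the claim for the moment. The degrees in $H$ that exceed 2 sum to at most $6x(H)$. So at least $|H|-5x(H)$ edges of $H$ have both ends of degree 2, where $|H|$ counts nodes. Each of them contributes at most $e^{-\lambda}$, and all other factors in the products are at most 1. By the hypothesis,

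$$
\Phi\le x(H)(\ell+1+5\lambda)-\lambda|H|+C\le C.
$$

*Proof of Eq. (9).* The function $\psi(t)=t(1-t)^{d-2}e^{dt/2-1}$ is log-concave, with maximum $\psi(2/d)=e^{-\lambda}$. We may assume $y_i,y_j>0$. Let $i^+$ be a label attaining the maximum in $y_i$, and define $j^+$ likewise.

If $i^+=0$, then $\omega_{ij}\le\psi(t_i)$. If $i^+\notin\{0,j\}$, then

$$
\omega_{ij}\le P_{ij}(1-P_{ij})^{d-2}e^{-(d-2)/2}\le\psi(P_{ij}).
$$

So $\omega_{ij}\le e^{-\lambda}$ unless $i^+=j$, and by symmetry only this case remains. In it $\omega_{ij}\le z_j^{d-2}$ and $z_i\le z_j^{d-1}<z_j$. The last inequality excludes $j^+=i$, so $\omega_{ji}\le e^{-\lambda}$.

If $j^+\ne0$, then $z_j\le e^{-(d-1)/2}$. Equation (9) follows because $(d-1)(d-2)/2\ge2+\ln(d/2)\ge\lambda$.

If $j^+=0$, then $\omega_{ji}\le\psi(t)$ with $t=t_j$, and Eq. (8) gives

$$
\omega_{ij}\omega_{ji}\le t(1-t)^{d(d-2)}e^{d(d-1)t/2-d/2}\le\frac{2e^{-1-d/2}}{d(d-3)}.
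$$

The second step uses $1-t\le e^{-t}$. For $d\ge6$ the last bound is at most $4e^{-4}/d^2\le e^{-2\lambda}$. For $d=5$ it is below $0.0061$, while $e^{-2\lambda}>0.0074$. For $d=4$ the middle expression is $t(1-t)^8e^{6t-2}$. Its maximum is at $t=(\sqrt{33}-3)/12$ and is below $0.0154<1/64=e^{-2\lambda}$. ∎

### C. Below the threshold: large minorities

Let $G_0$ be a uniformly random $d$-regular graph, and let "whp" mean with probability tending to 1. I use three known facts for fixed $d\ge4$.

1. A uniform pairing of $dn$ half-edges, $d$ at each node, is simple with probability bounded away from zero. Conditioned on being simple it is distributed as $G_0$ [13]. Statements that hold whp for pairings thus hold whp for $G_0$.
2. Whp all adjacency eigenvalues of $G_0$ except the largest have modulus at most $2\sqrt{d-1}+o(1)<0.9d$ [14].
3. Whp $G_0$ has a Hamilton cycle [15].

The first-moment bound $\Phi\le o(n)$ for boundedly many blocks is the edge–vertex entropy inequality for random regular graphs [16]; see Ref. [11] for the link between first moments and the evidence. That bound leaves no room for inserting triangles. We need a negative margin, uniform over polynomially many blocks. I obtain it by combining the counting of stars of Backhausz and Szegedy [16] with the idea, used for colourings in Ref. [17], that a first moment overcounts solutions that come in clusters.

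**Lemma 3.** Whp every partition of $G_0$ with $k\le K$ has

$$
\Phi\le CK^2\ell-\min(s,\sqrt n)/C.
$$

*Proof.* Consider all labellings $\sigma$ with $K$ available labels, allowing empty blocks. There are at most $(dn+1)^{K^2}$ possible matrices $\mu$. For a tuple of labels $\mathbf j=(j_1,\dots,j_d)$ put

$$
a_i(\mathbf j)=\pi_i\prod_{r=1}^dP_{ij_r},\qquad
\delta=\sum_{\mathbf j}\Big[\sum_ia_i(\mathbf j)-\max_ia_i(\mathbf j)\Big].
$$

Thus $\delta$ is the least error probability in guessing a label from $d$ conditionally independent neighbours. The first three steps show that $\Phi\le CK^2\ell-n\delta/C$. The last two bound $\delta$ from below.

*Step 1: counting stars.* A *list* assigns to each node a star $(i,\mathbf j)$, giving its own label and the labels at the other ends of its half-edges. Let $\mathbb P_\mu$ be the law under which the stars are independent, with probabilities $a_i(\mathbf j)$. A list with matrix $\mu$ has $\mathbb P_\mu$-probability $\prod_i\pi_i^{n_i}\prod_{i,j}P_{ij}^{e_{ij}}$. A uniform pairing is consistent with it with probability

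$$
\frac{\prod_{i<j}e_{ij}!\,\prod_i(e_{ii}-1)!!}{(dn-1)!!}=e^{O(K^2\ell)}\prod_{i,j}\mu_{ij}^{e_{ij}/2}.
$$

The ratio of the second probability to the first is $e^{-\Phi+O(K^2\ell)}$. So for any set $\mathcal D$ of lists with matrix $\mu$,

$$
\mathbb E\sum_{\sigma:\ \mathrm{list}(\sigma)\in\mathcal D}e^{\Phi(\sigma)}\le e^{CK^2\ell}\,\mathbb P_\mu(\mathcal D). \tag{10}
$$

*Step 2: movable nodes.* For each $\mu$ and $\mathbf j$, fix an ordering of the labels by nonincreasing $a_i(\mathbf j)$. A node with star $(i,\mathbf j)$ is *movable* if $i$ is not first. Its *target* is the label just before $i$. Let $Y_i$ count the nodes with target $i$. Under $\mathbb P_\mu$ we have $\sum_i\mathbb EY_i=n\delta$ and $\mathbb EY_i\le n_i$. Put

$$
F=\sum_i\min(Y_i,n_i)=\min_J\Big(\sum_{i\in J}n_i+\sum_{i\notin J}Y_i\Big),
$$

where $J$ runs over sets of labels. Each expression in parentheses has mean at least $n\delta$. It is a constant plus a binomial variable of mean at most $n\delta$. The Chernoff bound gives $\mathbb P_\mu(F<n\delta/2)\le2^Ke^{-n\delta/8}$.

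Sum Eq. (10) over $\mu$ and apply Markov's inequality. Whp

$$
\sum_\sigma e^{\Phi}\le e^{CK^2\ell},\qquad
\sum_{\sigma:\ F<n\delta/2}e^{\Phi+n\delta/8}\le e^{CK^2\ell}. \tag{11}
$$

The second inequality handles all labellings with $F<n\delta/2$.

*Step 3: moving the nodes.* Suppose $F\ge n\delta/2$. Choose $F$ movable nodes, at most $n_i$ of them with target $i$. Among them choose an independent set $I$ with $|I|\ge F/(d+1)$. Move each node of $I$ to its target independently with probability $\zeta=1/(4d)$. Call the new labelling $\sigma'$, and let $\Delta_i=n_i'-n_i$.

Relative entropy is nonnegative and at most the $\chi^2$ divergence. The second form of Eq. (2) therefore gives

$$
\Phi(\sigma')\ge\frac12\sum_{i,j}e'_{ij}\ln\mu_{ij}-(d-1)\sum_in'_i\ln\pi_i-d\sum_i\frac{\Delta_i^2}{n_i}.
$$

A move from $i$ to $i'$ adds $\ln[a_{i'}(\mathbf j)/a_i(\mathbf j)]\ge0$ to the first two terms, so together they are at least $\Phi(\sigma)$. At most $n_i$ nodes of $I$ can enter block $i$ and at most $n_i$ can leave it. Hence

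$$
\mathbb E\sum_i\Delta_i^2/n_i\le2\zeta^2|I|+2\zeta K.
$$

The entropy of $\sigma'$ is at least $|I|\zeta\ln(1/\zeta)\ge2\zeta|I|$. By Jensen's inequality, the logarithm of the first sum in Eq. (11) is at least this entropy plus $\mathbb E\Phi(\sigma')$. It is therefore at least $\Phi(\sigma)+\zeta|I|-K$. In both cases we obtain

$$
\Phi(\sigma)\le CK^2\ell-n\delta/C. \tag{12}
$$

*Step 4: a large block.* Fact 2 and the expander mixing lemma give, for every $i$,

$$
\mu_{i0}\le\pi_i\pi_0+0.9\sqrt{\pi_i(1-\pi_i)\pi_0(1-\pi_0)}\le\pi_i\pi_0+0.9\,\pi_0(1-\pi_i).
$$

The second step uses $\pi_i\le\pi_0$. Keep only the tuple $\mathbf j=(0,\dots,0)$ in $\delta$, and let $i$ be its best label. By convexity,

$$
\delta\ge\sum_{j\ne i}\pi_jP_{j0}^d\ge\frac{(\pi_0-\mu_{i0})^d}{(1-\pi_i)^{d-1}}\ge\Big(\frac{\pi_0}{10}\Big)^d(1-\pi_0).
$$

If $\pi_0\ge n^{-1/(2d)}$, this gives $n\delta\ge\min(s,\sqrt n)/C$.

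*Step 5: no large block.* Suppose $\pi_0<n^{-1/(2d)}$, and let $\gtrsim$ ignore constants and fixed powers of $\ell$. Put $\xi_{ij}=\ln[\mu_{ij}^d/(\pi_i\pi_j)^{d-1}]$. Under $\mu$ this variable is at least $-C\ell$, and its mean is $2\Phi/n\le1$ by Eq. (11). So the pairs with $\xi_{ij}\le2$ have mass at least $1/(C\ell)$. The pairs with $\min(\pi_i,\pi_j)<1/(K\ell^2)$ have mass at most $2/\ell^2$.

By symmetry and dyadic pigeonholing, there is a set $\mathcal E$ of ordered pairs, of mass $\gtrsim1$, on which $\pi_i\in[A,2A)$, $\pi_j\in[B,2B)$ and $\mu_{ij}\in[D,2D)$. The three numbers satisfy

$$
1/K\lesssim A\le B\le n^{-1/(2d)},\qquad D^d\lesssim(AB)^{d-1}.
$$

View $\mathcal E$ as a bipartite graph. It has at most $1/A$ left vertices, at most $1/B$ right vertices, and $\gtrsim1/D$ edges. Its mean right degree is $\gtrsim B/D\gtrsim B^{-(d-2)/d}\ge n^{1/(4d)}$, and so exceeds 2. By convexity there are $\gtrsim B/D^2$ triples $(i,i',j)$ with $i\ne i'$ both adjacent to $j$.

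Let $w(\mathbf j)$ be the number of common neighbours of $j_1,\dots,j_d$. Convexity over the at most $A^{-2}$ pairs $(i,i')$ gives

$$
\sum_{\mathbf j}w(\mathbf j)\big(w(\mathbf j)-1\big)\gtrsim A^{2d-2}(B/D^2)^d.
$$

Now $w(\mathbf j)\le1/A$, and each common neighbour $i$ has $a_i(\mathbf j)\gtrsim A^{1-d}D^d$. Therefore

$$
\delta\gtrsim A^{1-d}D^d\sum_{\mathbf j}\big(w(\mathbf j)-1\big)_+\gtrsim(AB/D)^d\gtrsim AB\gtrsim K^{-2}.
$$

Since $K^2\le n^\gamma$ and $\gamma<1/2$, we get $n\delta\ge\sqrt n$. With Eq. (12) this completes the proof. ∎

When there are more than $K$ blocks, the margin comes from the Occam penalty.

**Lemma 4.** Whp every partition of $G_0$ with $k>K$ has $\ln R\le-k^2/4$.

*Proof.* Fix counts $(n_i)$ and $(E_{ij})$ that are possible in a simple $d$-regular graph. In a uniform pairing, the expected number of labellings with these counts is

$$
\frac{n!}{\prod_in_i!}\cdot\frac{\prod_i(dn_i)!}{(dn-1)!!\,\prod_i2^{E_{ii}}\prod_{i\le j}E_{ij}!}.
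$$

Multiply by $R$ and apply Stirling's formula to all factorials except the $E_{ij}!$. The multinomial coefficient cancels the label factor of Eq. (1), up to $e^{O(k\ell)}$. The factor $(d/en)^m$ cancels $f(m,\binom n2)$ to the same accuracy. Using $N^E/E!\le\binom NEe^{E^2/N}$ and the estimates in the proof of Lemma 1, the product is at most

$$
e^{Ck\ell}\prod_{i\le j}\binom{N_{ij}}{E_{ij}}f(E_{ij},N_{ij}).
$$

The last product is the probability of the counts $(E_{ij})$ under the prior. Under that law the events $E_{ij}\ge N_{ij}/2$, for $i<j$, are independent, and each has probability at least $1/2$. In a $d$-regular graph at most $dk$ of them occur, since each uses at least $n_i/2$ of the $dn_i$ half-edges of block $i$.

The possible counts thus have total prior probability at most $k^{2dk}\,2^{dk-k(k-1)/2}$. There are at most $n^k$ size vectors. So the expected sum of $R$ over partitions with $k$ blocks, on the event that the pairing is simple, is at most $2^{-k^2/2}e^{Ck\ell}$. Markov's inequality and a sum over $k>K$ finish the proof. ∎

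### D. Inserting the triangles

The sites of the triangles are chosen by Erdős's deletion method [18]. Suppose some nodes of $G_0$ are marked. A *marked subgraph* is a connected subgraph $H$ together with a choice of $j\ge0$ of its marked nodes. Put $X=x(H)+j$ and $L'=L_++6$. Call the marked subgraph *bad* if $|H|\le5s_0$ and $|H|<L'X$.

**Lemma 5.** Whp one can mark $T$ nodes of $G_0$, with $n^\gamma\ell^{-16}\le T\le3n^\gamma\ell^{-16}$, so that no marked subgraph is bad.

*Proof.* Mark the nodes independently with probability $p=2n^{\gamma-1}\ell^{-16}$. Removing a node of degree 1 that is not a chosen mark preserves badness. It suffices to count bad subgraphs with no such node.

Fix $|H|$, $X\ge1$ and $j$, and take a rooted spanning tree of $H$. There are $y=X+1-j$ edges outside the tree. Call a node *special* if it is the root, a chosen mark, an end of a non-tree edge, or a node with at least two children. Every leaf is a chosen mark or an end of a non-tree edge. So there are at most $1+2(j+2y)\le9X$ special nodes.

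Encode $H$ by three items:

- its root;
- a depth-first list recording, at each node, the roles of its half-edges and whether it is chosen;
- the matching of the $2y$ non-tree half-edges.

A node that is not special has $d-1$ possible entries in the list. The positions and entries of the special nodes have at most $(C\ell)^{9X}$ possibilities. The matching has at most $(2y)^y$.

Given a code, exposing the pairing along the tree determines the nodes of $H$. The $y$ remaining pairs are then present with probability at most $n^{-y}$, and the marks with probability $p^j$. The expected number of these subgraphs is therefore at most

$$
n\,(d-1)^{L'X}(C\ell)^{9X}(2y/n)^y\,p^j.
$$

Both $p$ and $2y/n$ are at most $5ds_0/n$, and $y+j=X+1$. For given $X$ there are at most $(C\ell)^X$ choices of $|H|$ and $j$. By Eq. (6),

$$
\eta=(5ds_0/n)(d-1)^{L'}(C\ell)^{10}=O(1/\ell).
$$

The expected number with $j=0$ is at most $\sum_{X\ge1}2(X+1)\eta^X=o(1)$. The expected number with $j\ge1$ is at most $np\sum_{X\ge1}\eta^X=o(np)$. Erase one mark from each subgraph of the second kind. Whp no bad subgraph is left and $(1+o(1))np$ marks remain. ∎

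*Proof of Theorem 2.* Fix a Hamiltonian graph $G_0$ and marks satisfying Lemmas 3–5, and take the Hamilton cycle as the ring. Since nothing is bad, the marks are at mutual distance at least $L'-1$, and the ball of radius 3 around each mark is a tree.

For each mark $v$, let $u$ and $w$ be its ring neighbours, and choose chords $uu'$ and $ww'$. Replace these two chords by $uw$ and $u'w'$. The paths $u'uvww'$ are induced and disjoint in $G_0$, so the resulting graph $G$ is simple and $d$-regular. It contains the ring and $T$ second-neighbour chords.

I first check that $G$ satisfies the hypothesis of Lemma 2. It suffices to treat a connected set $A$ with $|A|\le s_0$ and $x(A)\ge1$. Suppose $A$ contains new edges from $j$ of the sites. Delete those edges, and add the $j$ corresponding five-node paths with their marks. The result is a marked subgraph $H$ of $G_0$ with $|H|\le|A|+3j\le5s_0$.

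On the five nodes of a site, $G$ consists of a triangle and a disjoint edge, so $A$ has at most as many edges as nodes there. On the same five nodes $H$ has four edges and one mark. Hence $X\ge x(A)\ge1$. Connectedness gives $j\le X+1\le2X$. Since $H$ is not bad,

$$
|A|\ge|H|-3j\ge(L'-6)X\ge L_+\,x(A).
$$

Lemmas 2 and 1(c) now give $R\le Cn^{-\alpha/2}$ for every partition of $G$ with $s\le s_0$.

Finally take $s>s_0$. We have $K^2\ell=o(s_0)$ and $s_0\le\sqrt n$. So Lemmas 1(a), 3 and 4 give $\ln R\le-K^2/4$ on $G_0$, whatever the number of blocks. Adding or deleting an edge changes one factor $f(E_{ij},N_{ij})$ by a ratio at most $Cn^2$. Passing from $G_0$ to $G$ thus raises $\ln R$ by at most $CT\ell=o(K^2)$. On $G$ these partitions have $\ln R\le-K^2/5$, which completes the proof. ∎

## V. The Ramsey community number

A $d$-regular graph with $T$ triangles has clustering coefficient $6T/[d(d-1)n]$. The natural worst-case version of the number studied in Refs. [8,9] is the following. Let $r_\kappa^*(d,\varepsilon;q)$ be the least $r$ such that every $d$-regular graph with at least $r$ nodes and clustering coefficient at least $\varepsilon$ has a partition with $P(\mathrm{split})\ge q$.

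**Corollary.** Fix $d\ge4$, $\alpha>0$ and $q\in[1/2,1)$. Then $r_\kappa^*$ is finite for every $\varepsilon>0$, and as $\varepsilon\to0$,

$$
r_\kappa^*(d,\varepsilon;q)=\varepsilon^{-\nu_d+o(1)},\qquad \nu_d=\frac{\lambda}{\ln(d-1)}. \tag{13}
$$

The same holds if only bipartitions are allowed.

*Proof.* By Theorem 1, a large graph is split in two once $d(d-1)\varepsilon n/6\ge n^\gamma\ell^{14}$. This gives finiteness. For any fixed $\eta\in(0,1)$ and small $\varepsilon$, the condition holds for all $n\ge\varepsilon^{-\nu_d-\eta}$. Conversely, take an even $n\sim\varepsilon^{-\nu_d+\eta}$. For small $\varepsilon$, the graph of Theorem 2 has clustering coefficient above $\varepsilon$, and all its partitions have $P(\mathrm{split})<1/2$. ∎

At the degree of the next-nearest-neighbour ring,

$$
r_\kappa^*=\varepsilon^{-\ln8/\ln3+o(1)}.
$$

Thus, for regular graphs under this rule, no positive critical clustering coefficient survives as $n\to\infty$. This does not contradict the transition observed in Ref. [6], which concerns a different prior and a numerical search on graphs of moderate size.

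Four remarks delimit these results.

1. They are asymptotic. The logarithmic factors are not optimised, and nothing is claimed at sizes of a few tens of nodes.
2. The block that Theorem 1 separates has only about $(\ln n)^3$ nodes. A balanced split is not guaranteed.
3. As in Ref. [9], partitions are compared with the null one at a time. Theorem 2 says nothing about the evidence summed over partitions, which can have a different threshold [11], or about hierarchical priors.
4. Lemmas 2 and 3 both use $d\ge4$. I do not determine the exponent for cubic or irregular graphs.

## VI. Conclusions

I have determined how far the splitting of the ring extends to other regular graphs of fixed degree $d\ge4$, under the Bernoulli block model with symmetric Beta priors.

The geometry of the ring is not needed, and neither is a positive density of triangles: $n^{\gamma_d}$ triangles, times a power of $\ln n$, force a bipartition of every large $d$-regular graph. The exponent cannot be lowered, even for graphs built on a ring and even when any number of communities is allowed. Equivalently, the size that guarantees communities at clustering $\varepsilon$ is $\varepsilon^{-\nu_d+o(1)}$, for every fixed prior parameter and certainty level.

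The exact power of the logarithm remains open, as does the corresponding exponent for heterogeneous degrees under the degree-corrected model.
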